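# Primal-dual proximal splitting with uncorrected FISTA inertia: the sharp primal step length threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We apply the inertial rule of FISTA to the Chambolle–Pock method, with no corrector and with constant step lengths satisfying $\tau\sigma\|K\|^2\le1$. The primal function is $\gamma$-strongly convex; neither function needs to be smooth. If $\gamma\ge\tau^{-1}+\sigma\|K\|^2$, the dual objective and the squared primal error converge at the non-ergodic rate $O(1/N^2)$, and the dual iterates converge weakly. If $\gamma\le\tau^{-1}+\sigma\|K\|^2/100$, the iterates can diverge exponentially. Hence a safe dual step length exists if and only if $\tau\gamma>1$. Spectral analysis of quadratic problems does not detect this threshold. The convergence proof uses an unrolling argument that also compares each iterate with future ones.

## 1 Introduction

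Let $G:X\to\overline{\mathbb R}$ and $F^*:Y\to\overline{\mathbb R}$ be proper, convex, and lower semicontinuous on real Hilbert spaces, and let $K\in\mathcal L(X;Y)$ be non-zero. We consider

$$\min_{x\in X}\max_{y\in Y}\ G(x)+\langle Kx,y\rangle-F^*(y),\tag{1.1}$$

and assume throughout that there is a saddle point $(\hat x,\hat y)$. Starting from $\bar u^0=u^0$, where $u=(x,y)$, the inertial primal-dual proximal splitting (I-PDPS) iterates

$$\left\{\begin{aligned}
x^{k+1}&:=\operatorname{prox}_{\tau G}(\bar x^k-\tau K^*\bar y^k),\\
y^{k+1}&:=\operatorname{prox}_{\sigma F^*}(\bar y^k+\sigma K(2x^{k+1}-\bar x^k)),\\
\bar u^{k+1}&:=u^{k+1}+\alpha_{k+1}(u^{k+1}-u^k).
\end{aligned}\right.\tag{1.2}$$

For $\alpha_k\equiv0$ this is the method of Chambolle and Pock [5]. The standard theory covers non-decreasing inertial parameters that stay below $1/3$ [2, 6, 12]. It therefore excludes the FISTA rule [3]

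$$\alpha_k:=\frac{t_k-1}{t_{k+1}},\qquad\text{where}\quad t_0=0,\quad t_k\ge1,\quad t_k^2-t_k=t_{k-1}^2\quad(k\ge1).\tag{1.3}$$

Valkonen [19] traced the difficulty to the anti-symmetric part of the optimality operator, and removed it by adding a corrector to (1.2). He also mentions in passing [19, §5.2] that he tried (1.3) *without* the corrector. It helped on total variation denoising and failed on his other two test problems. Denoising was the only one with a strongly convex $G$. *When does strong convexity make the corrector unnecessary?*

Let $G$ be $\gamma$-strongly convex, let $\tau\sigma\|K\|^2\le1$, and denote the dual objective error by

$$D(y):=G^*(-K^*y)+F^*(y)-G^*(-K^*\hat y)-F^*(\hat y).$$

For (1.2) with the rule (1.3), we prove the following.

- If $\gamma\ge\tau^{-1}+\sigma\|K\|^2$, then $D(y^N)+\|x^N-\hat x\|^2=O(1/N^2)$, and $y^N$ converges weakly (Theorem 4.2).
- If $\gamma\le\tau^{-1}+\sigma\|K\|^2/100$, the iterates can grow exponentially (Theorem 5.2).

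This determines the admissible primal step lengths exactly, and the dual ones up to an absolute factor. The primal step has to be *long*. When $\tau\gamma\le1$, an arbitrarily weak coupling can destroy convergence, although each uncoupled block is a convergent inertial proximal point method.

The rate $O(1/N^2)$ is known for methods that vary the step lengths or redesign the extrapolation; see [5, 13, 18, 19] and the discussion in [7]. For unmodified inertia, the closest results concern Douglas–Rachford splitting and the ADMM. Both Goldstein et al. [8] and Patrinos, Stella, and Bemporad [15] require a quadratic term. Abbaszadehpeivasti and Zamani [1, Conjecture 4] conjectured an extension to non-quadratic terms, to which we return in Section 6. Poon and Liang [16] explain failures of inertia by spiralling of the linearised iteration. Our counterexample has a different cause; see Remark 5.3.

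We normalise the method in Section 2. In Section 3 we extend the unrolling argument of [3, 19] to filtered sequences. The filters are multipliers in the sense of Zames and Falb [20], whose use in optimisation is developed in [11, 14]. We combine a non-causal multiplier with the growing weights of FISTA, and prove convergence in Section 4. The counterexample in Section 5 draws on roots-of-unity cycles [9] and convex interpolation [17].

**Notation.** For a sequence $v$, we write $\Delta v^k:=v^k-v^{k-1}$, and $tv$ for the sequence $t_kv^k$. We set $t_k:=0$ for $k<0$. A convex, lower semicontinuous function $h$ is *normalised* if $h\ge0=h(0)$. Its conjugate is then also normalised.

## 2 The uncorrected method in normal form

Define the normalised functions

$$\begin{aligned}
g(x)&:=G(\hat x+\sqrt\tau x)-G(\hat x)+\sqrt\tau\langle K^*\hat y,x\rangle,\\
f(y)&:=F^*(\hat y+\sqrt\sigma y)-F^*(\hat y)-\sqrt\sigma\langle K\hat x,y\rangle.
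\end{aligned}$$

In all lemmas and proofs of Sections 2–5, we replace $x^k$, $y^k$, and $K$ by $(x^k-\hat x)/\sqrt\tau$, $(y^k-\hat y)/\sqrt\sigma$, and $\sqrt{\tau\sigma}K$. Then $g$ is $\tau\gamma$-strongly convex, $\|K\|\le1$, and $D(y)=f(y)+g^*(-K^*y)$. With

$$\delta u^k:=u^k-\bar u^{k-1}\qquad\text{and}\qquad e^k:=\delta x^k-K^*\delta y^k,$$

the method (1.2) is equivalent to the inclusions

$$\xi^k:=-K^*y^k-e^k\in\partial g(x^k),\qquad q^k:=K(x^k+\delta x^k)-\delta y^k\in\partial f(y^k)\qquad(k\ge1).\tag{2.1}$$

The proximal maps of $g$ and $f$ are non-expansive and fix the origin. Hence there are absolute constants $C_k$ such that

$$\|u^k\|\le C_kR,\qquad\text{where}\quad R:=\|u^0\|.\tag{2.2}$$

Until the end of Section 4 we use the rule (1.3). It gives $\Delta t_k=t_k/(t_k+t_{k-1})=\frac12+\frac1{8t_k}+O(t_k^{-2})$. Writing $\kappa_k:=1-\Delta t_k$, we deduce that

$$t_k\ge k/2,\qquad \kappa_k\in[\tfrac13,\tfrac12]\quad(k\ge2),\qquad \kappa_k\to\tfrac12,\qquad\Delta^2t_k=O(k^{-2}).\tag{2.3}$$

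To any sequence $v$ we associate the auxiliary sequence

$$\tilde v^k:=t_kv^k-(t_k-1)v^{k-1}=\Delta(tv)^k+\kappa_kv^{k-1}\qquad(k\ge1).\tag{2.4}$$

In particular $\tilde v^1=v^1$. For the iterates we also set $\tilde u^0:=u^0$. Then

$$\Delta\tilde u^k=t_k\,\delta u^k\qquad\text{and}\qquad u^k=t_k^{-2}\sum_{l=1}^kt_l\tilde u^l,\tag{2.5}$$

where the last expression is a convex combination.

If $h$ is normalised and $p^k\in\partial h(v^k)$, the subgradient inequalities at $0$ and $v^{k-1}$ give the usual unrolling estimate

$$t_k\langle p^k,\tilde v^k\rangle\ge t_k^2h(v^k)-t_{k-1}^2h(v^{k-1})\qquad(k\ge2).\tag{2.6}$$

## 3 Unrolling and filter estimates

In this section we fix $\beta\in(0,1]$, and put $a:=1+\beta$ and $\nu:=1-\beta/3$. Here and in Section 4, constants $C$ depend only on $\beta$.

### 3.1 Choice of filters

A Laurent series $c(w)=\sum_jc_jw^j$ with summable coefficients acts on sequences by $(cv)^k:=\sum_jc_jv^{k-j}$. For example, $1-w$ acts as $\Delta$. On the unit circle, let

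$$V(w):=\frac1{4w-3}=\frac14\sum_{j\ge1}\Bigl(\frac34\Bigr)^{j-1}w^{-j}.$$

This filter averages over the future. We will test the primal and dual inclusions with

$$A(w):=\frac{1+w}2+\frac\beta{12}(1-w)(3-w),\qquad B(w):=1-\frac\nu2(1-w)V(w).\tag{3.1}$$

Their non-zero coefficients are

$$A_0=\tfrac12+\tfrac\beta4>A_1=\tfrac12-\tfrac\beta3>A_2=\tfrac\beta{12},\qquad B_0=1+\tfrac\nu8,\qquad B_{-j}=-\tfrac\nu{32}(\tfrac34)^{j-1}\quad(j\ge1).$$

We have $A(1)=B(1)=1$ and $A'(1)=B'(1)=\nu/2$. Moreover,

$$B-A=(1-w)^2E\qquad\text{for}\quad E:=-2\nu V-\beta/12.\tag{3.2}$$

### 3.2 Filtered unrolling

**Lemma 3.1.** *There are $k_0\ge4$ and $C$, depending only on $\beta$, with the following properties. Let $h$ be normalised, and write $h_k:=h(v^k)$.*

*(i) If $N\ge k_0$ and $p^k\in\partial h(v^k)$ for $1\le k\le N$, then*

$$\sum_{k=k_0}^Nt_k\langle p^k,(A\tilde v)^k\rangle\ge-C\sum_{l=1}^{k_0-1}h_l.$$

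*(ii) If $p^k\in\partial h(v^k)$ for all $k\ge1$, and the sequences $v^k$ and $t_k^2h_k$ are bounded, then*

$$\limsup_{n\to\infty}\sum_{k=1}^nt_k\langle p^k,(B\tilde v)^k\rangle\ge-C\sum_{l=1}^{k_0-1}h_l.$$

*Proof.* For $c\in\{A,B\}$ we have

$$(c\tilde v)^k=\sum_{l\ge1}\omega_{kl}v^l,\qquad\omega_{kl}:=c_{k-l}t_l-c_{k-l-1}(t_{l+1}-1).$$

Observe that $(t_{l+1}-1)/t_l$ lies in $[0,1]$ and tends to $1$. Hence $\omega_{kl}\le0$ for $l\ne k$. For $B$ this holds for all $k\ge1$, and for $A$ it holds for $k\ge k_0$ if $k_0$ is large. For these $k$, inserting a constant sequence shows that $\sum_l\omega_{kl}=1$. Thus $(c\tilde v)^k=v^k+\sum_{l\ne k}|\omega_{kl}|(v^k-v^l)$, and convexity gives

$$\langle p^k,(c\tilde v)^k\rangle\ge\sum_l\omega_{kl}h_l.\tag{3.3}$$

Put $b_l:=\sum_jc_j(t_{l+j}-t_l)$. By (2.3) and the exponential decay of $c_j$, we have $b_l\to\nu/4$ and $\Delta b_l=O(l^{-2})$. Using (1.3),

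$$\begin{aligned}
W_l:=\sum_{k\ge1}t_k\omega_{kl}&=t_l(t_l+b_l)-(t_{l+1}-1)(t_{l+1}+b_{l+1})\\
&=\kappa_{l+1}b_{l+1}-t_l\Delta b_{l+1}\longrightarrow\nu/8.
\end{aligned}$$

We enlarge $k_0$ so that $W_l\ge0$ for $l\ge k_0$.

(i) Multiply (3.3) by $t_k$ and sum over $k_0\le k\le N$. For $k_0\le l\le N$, the coefficient of $h_l$ is at least $W_l$, as the omitted terms are non-positive. For $l>N$ it is zero, and for $l<k_0$ it is bounded.

(ii) Sum instead over $1\le k\le n$. For $l<n$, the coefficient of $h_l$ is $W_l$. For $l\ge n$, it is at least $t_l\sum_{k=1}^nt_kB_{k-l}$. Since $t_k$ increases, this is at least $t_n^2$ for $l=n$, and at least $-\frac18(\frac34)^{l-n-1}t_l^2$ for $l>n$. The sum is therefore at least

$$-C\sum_{l=1}^{k_0-1}h_l+t_n^2h_n-\frac12\sup_{l>n}t_l^2h_l.$$

The last two terms together have upper limit $\frac12\limsup_nt_n^2h_n\ge0$. ∎

### 3.3 Positivity on the unit circle

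For $|w|=1$ and $r:=|1-w|^2\in[0,4]$, define

$$P:=\frac2r\operatorname{Re}\bigl[(1-w)A(w)(a+(1-w)^2)\bigr],\quad Q:=1-\nu\operatorname{Re}V,\quad\Theta:=w(A+E)+w^{-1}B,$$

with $P$ extended continuously to $w=1$.

**Lemma 3.2.** *There is $c_\beta>0$ such that, for all $|w|=1$ and $\lambda,\mu\ge0$,*

$$P\lambda^2-2\sqrt\beta\,|\Theta|\lambda\mu+Q\mu^2\ge c_\beta(\lambda^2+\mu^2).$$

*Proof.* We use $(1-w)^2=-rw$, $\operatorname{Re}w=1-r/2$, and $|4w-3|^2=1+12r$. Expanding,

$$\frac{12P}\beta=\frac6\beta(4-r)(1-r)^2+20-3r-2r^2-3r^3+r^4-\beta(4+r-r^2).$$

Let $12\hat P$ be the right-hand side with $6/\beta$ replaced by $6(2-\beta)$. Then $P\ge\beta\hat P$. By compactness, it suffices to show that

$$M_\beta:=\begin{pmatrix}\hat P&\Theta\\\overline\Theta&Q\end{pmatrix}$$

is positive definite at every $w$. This matrix is affine in $\beta$, so it is enough that $M_0$ is positive semidefinite and $M_1$ is positive definite.

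For $\beta=0$ we have

$$\begin{aligned}
12\hat P&=68-111r+70r^2-15r^3+r^4,\\
(1+12r)Q&=14r,\\
2w(4w-3)\Theta&=(w-1)(4w^3+5w^2-2w+7),\\
4(1+12r)|\Theta|^2&=r(196-356r+195r^2-28r^3).
\end{aligned}$$

For $\beta=1$ we have

$$\begin{aligned}
12\hat P&=40-58r+35r^2-9r^3+r^4,\\
3(1+12r)Q&=1+40r,\\
12w(4w-3)\Theta&=4w^5+5w^4+26w^3-40w^2+52w-40,\\
144(1+12r)|\Theta|^2&=49+5958r-10624r^2+6476r^3-1592r^4+160r^5.
\end{aligned}$$

Consequently,

$$\begin{aligned}
24(1+12r)\det M_0&=r\bigl[7(2r^2-9r+6)^2+(55r^2-216r+476)\bigr],\\
144(1+12r)\det M_1&=111+210r+4r^2(39r^2-228r+371).
\end{aligned}$$

The last quadratic on each line has negative discriminant. Together with the signs of $Q$, this shows that $M_1$ is positive definite for $r\ge0$, and $M_0$ for $r>0$. By continuity, $M_0$ is positive semidefinite at $r=0$. ∎

**Remark 3.3.** The usual estimate (2.6) corresponds to $A=B=1$, for which $P=a-r(3-r)$, $Q=1$, and $\Theta=2-r$. Positivity then requires $a>9/4$, however weak the coupling is. The filters (3.1) are what allow us to approach $a=1$.

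## 4 Convergence for long primal steps

### 4.1 Square summability

The filter $B$ involves future iterates, on which we have no bound yet. We get around this by switching off the primal variable after step $N$.

**Lemma 4.1.** *Let $\beta\in(0,1]$, let $g$ be $(1+\beta)$-strongly convex, and let $\|K\|^2\le\beta$. Put $\chi:=\Delta(tx)$ and $\psi:=\Delta\tilde y$. Then*

$$t_N^2\|x^N\|^2+\sum_{k=1}^N\bigl(\|\chi^k\|^2+\|\psi^k\|^2+t_k\|x^k\|^2\bigr)\le CR^2\qquad(N\ge1).$$

*Proof.* By (2.2), we may assume that $N\ge k_0$.

*Step 1: stopping.* For $k>N$, redefine $x^k:=0$, and continue to compute $y^k$ and $\bar u^k$ from the last two lines of (1.2). The dual inclusion in (2.1) then holds for all $k$, and the primal one for $k\le N$. The bound (2.2) holds uniformly in $N$. By (2.5),

$$te=\Delta\tilde x-K^*\psi,\qquad tq=K(tx+\Delta\tilde x)-\psi.\tag{4.1}$$

For $k\ge N+3$ we have $t_kq^k=-\psi^k$. Then (2.6) shows that $t_k^2f(y^k)+\frac12\|\tilde y^k\|^2$ decreases by at least $\frac12\|\psi^k\|^2$ on step $k$. Hence $t_k^2f(y^k)$, $\tilde y^k$, and $y^k$ are bounded, and

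$$S:=\sum_{k\ge1}\bigl(\|\chi^k\|^2+\|\psi^k\|^2+t_k\|x^k\|^2\bigr)<\infty.$$

Since $\chi^{N+1}=-t_Nx^N$, it suffices to prove $S\le CR^2$.

*Step 2: testing.* The function $h:=(g-\frac a2\|\cdot\|^2)^*$ is normalised, and $x^k\in\partial h(\xi^k-ax^k)$ for $1\le k\le N$. We apply Lemma 3.1(i) to $h$ and Lemma 3.1(ii) to $f$. In both cases, the initial function values satisfy $h_l\le\langle p^l,v^l\rangle\le CR^2$ by (2.2). Adding the estimates gives

$$\sum_{k\ge k_0}\bigl\langle t_kx^k,(A[a\tilde x+\tilde e+K^*\tilde y])^k\bigr\rangle+\liminf_{n\to\infty}\sum_{k=1}^n\bigl\langle\psi^k-t_kKx^k-K\Delta\tilde x^k,(B\tilde y)^k\bigr\rangle\le CR^2.\tag{4.2}$$

*Step 3: removing the dependence on $k$.* For $k\le0$, extend $tx$, $\chi$, and $\psi$ by zero, and $\tilde y$ by $y^0$. Let $(\cdot,\cdot)$ be the inner product of $\ell^2(\mathbb Z)$. We write $I\simeq J$ if, for every $\epsilon>0$,

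$$|I-J|\le\epsilon S+C_\epsilon R^2,$$

with $C_\epsilon$ depending only on $\epsilon$ and $\beta$.

By (2.2), we have $\sum_k\|x^k\|^2\le S/t_m+R^2\sum_{k<m}C_k^2$ for every $m\ge1$. Thus $\sum_k\|x^k\|^2\simeq0$. By (2.4) and (4.1), the sequences $\chi$, $\psi$, $\tilde x$, and $te$ have squared $\ell^2$ norms at most $C(S+R^2)$. So any pairing of $x$, with bounded weights, against a filtered version of one of these four sequences is $\simeq0$. We use this on each part of (4.2).

(a) We have $\tilde x^k=\chi^k+\kappa_kx^{k-1}$. The second summand produces the terms $A_j\kappa_{l+1}\langle t_kx^k,x^l\rangle$ with $l=k-j-1$. In them we substitute $t_kx^k=t_lx^l+\chi^{l+1}+\dots+\chi^k$. As $A(1)=1$,

$$\sum_{k\ge k_0}\langle t_kx^k,(A\tilde x)^k\rangle\simeq(tx,A\chi)+\sum_{l\ge1}\kappa_{l+1}t_l\|x^l\|^2.$$

(b) We have $\tilde e^k=\Delta(te)^k+\kappa_ke^{k-1}$. The second summand produces bounded multiples of $\langle x^k,t_le^l\rangle$, whose sum is $\simeq0$. In the first summand we insert (4.1). We may replace $\tilde x$ by $\chi$, because summation by parts pairs their difference with $\chi$. Hence

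$$\sum_{k\ge k_0}\langle t_kx^k,(A\tilde e)^k\rangle\simeq(tx,A\Delta^2\chi)+(K\chi,wA\psi).$$

(c) By (2.2) and (3.2), the terms that pair $tx$ with $\tilde y$ add up, with an error of at most $CR^2$, to

$$\sum_{k\ge1}\langle t_kKx^k,((A-B)\tilde y)^k\rangle=-(Ktx,E\Delta\psi)=(K\chi,wE\psi).$$

(d) Summing by parts and using $\|(B\tilde y)^1\|\le R+C\sqrt S$,

$$-\sum_{k\ge1}\langle K\Delta\tilde x^k,(B\tilde y)^k\rangle=\langle Kx^0,(B\tilde y)^1\rangle+\sum_{k\ge1}\langle K\tilde x^k,(B\psi)^{k+1}\rangle\simeq(K\chi,w^{-1}B\psi).$$

(e) We have $B\tilde y=\tilde y-\frac\nu2V\psi$ and $2\langle\psi^k,\tilde y^k\rangle=\|\tilde y^k\|^2-\|\tilde y^{k-1}\|^2+\|\psi^k\|^2$. Therefore

$$\liminf_{n\to\infty}\sum_{k=1}^n\langle\psi^k,(B\tilde y)^k\rangle\ge\tfrac12(\psi,(1-\nu V)\psi)-\tfrac12R^2.$$

Inserting (a)–(e) into (4.2), and using $a\kappa_{l+1}\ge1/3$, we obtain for every $\epsilon>0$ that

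$$\tfrac13\sum_kt_k\|x^k\|^2+(tx,A(a+\Delta^2)\chi)+(K\chi,\Theta\psi)+\tfrac12(\psi,(1-\nu V)\psi)\le\epsilon S+C_\epsilon R^2.\tag{4.3}$$

*Step 4: positivity.* Let $\hat\chi(w):=\sum_k\chi^kw^k$ and $\hat\psi(w):=\sum_k\psi^kw^k$, with values in the complexified spaces. The transform of $tx$ is $\hat\chi/(1-w)$. By Parseval's identity, the last three terms on the left of (4.3) are together at least the mean over the unit circle of

$$\tfrac12P\|\hat\chi\|^2-\sqrt\beta\,|\Theta|\,\|\hat\chi\|\|\hat\psi\|+\tfrac12Q\|\hat\psi\|^2.$$

By Lemma 3.2, the left-hand side of (4.3) is thus at least $\min\{1/3,c_\beta/2\}S$. As $S$ is finite, a small $\epsilon$ gives $S\le CR^2$. ∎

### 4.2 Convergence rates

**Theorem 4.2.** *Suppose $G$ is $\gamma$-strongly convex and*

$$\tau\sigma\|K\|^2\le\beta:=\min\{1,\tau\gamma-1\}.$$

*Then the iterates of (1.2) with the FISTA rule (1.3) satisfy*

$$D(y^N)+\frac1\tau\|x^N-\hat x\|^2\le\frac C{N^2}\Bigl(\frac1\tau\|x^0-\hat x\|^2+\frac1\sigma\|y^0-\hat y\|^2\Bigr)\qquad(N\ge1),$$

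*where $C$ depends only on $\beta$. Moreover, $y^N$ converges weakly to a dual solution.*

*Proof.* Lemma 4.1 gives the primal estimate. It also shows that $x$, $\chi$, $\psi$, $\tilde x$, and $te$ have squared $\ell^2$ norms at most $CR^2$. Define

$$\mathcal E_k:=t_k^2\bigl[f(y^k)+g^*(\xi^k)+\langle x^k,e^k\rangle\bigr]+\tfrac12\|\tilde y^k\|^2-\langle K\tilde x^k,\tilde y^k\rangle.$$

We apply (2.6) to $f$ and $g^*$. By (2.1) and (4.1), the left-hand sides add up to $-\langle t_kx^k,\tilde e^k\rangle+\langle K\Delta\tilde x^k-\psi^k,\tilde y^k\rangle$. Rearranging, for $k\ge2$,

$$\mathcal E_k-\mathcal E_{k-1}\le\langle\chi^k,t_{k-1}e^{k-1}\rangle-\kappa_k\langle t_kx^k,e^{k-1}\rangle-\langle K\tilde x^{k-1},\psi^k\rangle.\tag{4.4}$$

The absolute values of the right-hand sides sum to at most $CR^2$. Since $\mathcal E_1\le CR^2$ by (2.2), we have $\mathcal E_k\le CR^2$ for all $k$.

The gradient of $g^*$ is $1$-Lipschitz, $x^k=\nabla g^*(\xi^k)$, and $-K^*y^k=\xi^k+e^k$. Therefore

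$$0\le D(y^k)-\bigl[f(y^k)+g^*(\xi^k)+\langle x^k,e^k\rangle\bigr]\le\tfrac12\|e^k\|^2.\tag{4.5}$$

It follows that

$$t_k^2D(y^k)+\tfrac14\|\tilde y^k\|^2\le\mathcal E_k+\tfrac12\|t_ke^k\|^2+\|\tilde x^k\|^2\le CR^2.$$

This proves the rate, and shows that $\tilde y^k$ and $y^k$ are bounded.

For weak convergence we follow the argument of [4, 10]. The sequence $\mathcal E_k$ is bounded below, so it converges by (4.4). Since $t_ke^k\to0$ and $\tilde x^k\to0$, (4.5) shows that $t_k^2D(y^k)+\frac12\|\tilde y^k\|^2$ converges. Every dual solution $y'$ forms a saddle point with $\hat x$, and could have been taken as the origin. Thus $t_k^2D(y^k)+\frac12\|\tilde y^k-y'\|^2$ converges for every dual solution $y'$.

Let $y'$ and $y''$ be weak cluster points of $y^k$. They are dual solutions by lower semicontinuity. Subtracting the two convergent sequences shows that $\langle\tilde y^k,y'-y''\rangle$ converges. By (2.5), so does $\langle y^k,y'-y''\rangle$. This forces $y'=y''$. ∎

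**Remark 4.3 (Lagrangian gap).** The gap used in [19] equals $g(x^N)+f(y^N)$, and $f\le D$. If $\nabla G$ is Lipschitz, as in denoising, this gap is therefore also $O(1/N^2)$.

## 5 Divergence for short primal steps

We now take, in normal form,

$$K=sI,\qquad 0<s\le1,\qquad\varepsilon:=s^2/5,\qquad a:=1+\varepsilon/20=1+s^2/100.$$

Any sequence $u^k$ defines vectors $v^k:=\xi^k-ax^k$ and $q^k$ through the formulas in (2.1). It is a trajectory of the method for an $a$-strongly convex $g$ if these vectors are subgradients of convex functions at $x^k$ and $y^k$. We first construct the sequence and then the functions.

### 5.1 A periodic orbit

We superpose a rotation of period six and a slow rotation of large dual amplitude. The space $\mathbb C^2$ carries its real inner product.

**Lemma 5.1.** *Let $\alpha_k\equiv1$. There are $n\in\mathbb N$, $n$-th roots of unity $w_1,w_2\ne1$, and sequences*

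$$x^k=(\mathsf x_1w_1^{-k},\mathsf x_2w_2^{-k}),\qquad y^k=(\mathsf y_1w_1^{-k},\mathsf y_2w_2^{-k})\qquad(k\in\mathbb Z)$$

*such that, whenever $n$ does not divide $j$,*

$$\Phi_g(j):=\langle x^k,v^k-v^{k-j}\rangle>0\qquad\text{and}\qquad\Phi_f(j):=\langle q^k,y^k-y^{k-j}\rangle>0.\tag{5.1}$$

*Proof.* On a component with root $w$, the operator $\delta$ is multiplication by $(1-w)^2=-rw$. The amplitudes of $v$ and $q$ are therefore

$$\mathsf v=(rw-a)\mathsf x-s(1+rw)\mathsf y,\qquad\mathsf q=s(1-rw)\mathsf x+rw\,\mathsf y.$$

The component contributes $\operatorname{Re}[(1-w^j)\overline{\mathsf x}\mathsf v]$ to $\Phi_g(j)$, and $\operatorname{Re}[(1-w^j)\overline{\mathsf q}\mathsf y]$ to $\Phi_f(j)$.

For the first component, take $w=e^{-\mathrm i\pi/3}$, $\mathsf x=1$, and $\mathsf y=-s/5$. Then $r=1$, and

$$\overline{\mathsf x}\mathsf v=w^2+\varepsilon(0.95+w),\qquad\overline{\mathsf q}\mathsf y=\varepsilon(0.2\,\overline w-w).$$

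The two contributions are $U_j+\varepsilon U_j'$ and $\varepsilon U_j''$, with the following exact values.

| $j \bmod 6$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $U_j$ | 0 | 0.5 | 0 | −1 | −1.5 | −1 |
| $U_j'$ | 0 | 1.475 | 2.925 | 2.9 | 1.425 | −0.025 |
| $U_j''$ | 0 | −1.1 | −1.5 | −0.8 | 0.3 | 0.7 |

For the second component, let $n$ be a multiple of six, $\vartheta:=2\pi/n$, and $w=e^{-\mathrm i\vartheta}$. Define the amplitudes by

$$\mathsf y=\frac{\sqrt{1+0.7\varepsilon}}r,\qquad-s\,\overline{\mathsf x}\mathsf y=\frac{\overline w}r+\frac{1.46\,\varepsilon\,\mathrm i}{\sqrt r}.$$

As $n\to\infty$ with $s$ fixed, $\mathsf x$ stays bounded. Hence

$$\overline{\mathsf x}\mathsf v=\frac{\overline w}r+\frac{1.46\,\varepsilon\,\mathrm i}{\sqrt r}+O(1),\qquad\overline{\mathsf q}\mathsf y=\varepsilon\Bigl(\frac{0.7\,\overline w}r-\frac{1.46\,\mathrm i}{\sqrt r}\Bigr)+O(1).$$

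Up to errors $O(|j|\vartheta)$, the two contributions are $\pi_j-1.46\,\varepsilon\pi_j'$ and $\varepsilon(0.7\,\pi_j+1.46\,\pi_j')$, where

$$\pi_j:=\frac{\cos\vartheta-\cos((j-1)\vartheta)}r\to\frac{j(j-2)}2,\qquad\pi_j':=\frac{\sin(j\vartheta)}{\sqrt r}\to j.$$

For fixed $j$, we thus have

$$\Phi_g(j)\to U_j+\frac{j(j-2)}2+\varepsilon(U_j'-1.46j),\qquad\frac{\Phi_f(j)}\varepsilon\to U_j''+0.35j^2+0.76j.$$

Both limits are positive for $j\ne0$, as we now check using $0<\varepsilon\le0.2$.

- For $j=-1,1,2,3$, the first limit equals $0.5+1.435\varepsilon$, $0.015\varepsilon$, $0.005\varepsilon$, and $0.5-1.48\varepsilon$. For $j\le-2$ and $j\ge4$, it is at least $j(j-2)/2-1.505-0.292\max\{j,0\}>0$.
- For $j=-3,-2,-1,1$, the second limit equals $0.07$, $0.18$, $0.29$, and $0.01$. For $j\le-4$ and $j\ge2$, it is at least $0.35j^2+0.76j-1.5>0$.

By periodicity, we only need (5.1) for $|j-1|\le n/2$. In this range, $\pi_j\ge2(j-1)^2/\pi^2-1/2$ and $|\pi_j'|\le|j|$. So there is a $J$, independent of $n$, such that (5.1) holds there for $|j|>J$. For the finitely many remaining $j\ne0$, it holds once $n$ is large. ∎

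### 5.2 Construction of the problem

**Theorem 5.2.** *Let $\tau,\sigma,L>0$ and $\gamma\ge0$ satisfy*

$$\tau\sigma L^2\le1\qquad\text{and}\qquad\gamma\le\tau^{-1}+\sigma L^2/100.$$

*Let $\alpha_k\in[0,1]$ with $\alpha_k\to1$. Take $X=Y=\mathbb R^5$ and $K=LI$. Then there are a $\gamma$-strongly convex $G$ and a convex $F^*$, both finite-valued, such that the origin is a saddle point of (1.1), and for some initial iterate of (1.2), all of $\|x^k\|$, $\|y^k\|$, and $D(y^k)$ grow exponentially.*

*Proof.* We work in normal form with $s=\sqrt{\tau\sigma}L$, so that $\tau\gamma\le a$. Let $(z^k,p^k)$ stand for either $(x^k,v^k)$ or $(y^k,q^k)$. To each pair of sequences we will assign values $h_k$. We add an index $*$ with $z^*=p^*=0$ and $h_*=0$. Our aim is that

$$\Sigma_{kl}:=h_l-h_k-\langle p^k,z^l-z^k\rangle\ge0\qquad(k,l\in\{*,1,2,\dots\}).\tag{5.2}$$

*Step 1: growth.* On the orbit of Lemma 5.1, $\langle p^k,z^l\rangle$ depends only on $k-l$ modulo $n$, and has a strict maximum at $k\equiv l$. This maximum is positive, because $z^l$ has mean zero.

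Multiply the $k$-th point of the orbit by $\rho^k$, where $\rho>1$. The operator $\delta$ now acts as $(1-w/\rho)^2$, so $\rho^{-k-l}\langle p^k,z^l\rangle$ still depends only on $k-l$ modulo $n$. For $\rho$ close to $1$, continuity gives for each pair a $c>0$ with

$$\langle p^k,z^l\rangle\le2c\rho^{k+l},\qquad\langle p^k,z^k\rangle=2c\rho^{2k}\qquad(k,l\in\mathbb Z).$$

Fix such a $\rho$ and set $h_k:=c\rho^{2k}$. Then, for some $c'>0$,

$$\Sigma_{kl}\ge c(\rho^k-\rho^l)^2\ge2c'(\rho^{2k}+\rho^{2l})\qquad(k\ne l).$$

Using the given $\alpha_{k-1}$ in place of $1$ changes $p^k$ by $o(\rho^k)$. Hence there is $k_1\ge1$ such that, with the given inertial parameters,

$$\Sigma_{kl}\ge c'(\rho^{2k}+\rho^{2l})\qquad(k\ge k_1,\ l\in\mathbb Z,\ l\ne k).$$

Letting $l\to-\infty$ also gives $\Sigma_{k*}\ge c'\rho^{2k}$.

*Step 2: truncation.* Redefine $u^k:=0$ and $h_k:=0$ for $k<k_1$, and recompute $p^k$.

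- If $k<k_1$ or $k=*$, then $\Sigma_{kl}=h_l\ge0$.
- If $k\ge k_1+2$, then $p^k$ is unchanged, so (5.2) follows from Step 1.
- If $k\in\{k_1,k_1+1\}$, then $\Sigma_{kl}\to\infty$ as $l\to\infty$.

Thus only finitely many of the inequalities (5.2) fail. Their indices lie in $\{*,1,\dots,k_2\}$ for some $k_2$.

*Step 3: repair.* We add a fifth real coordinate. In it, for a small $\lambda>0$, take $y^0:=1$, $y^k:=\bar y^{k-1}/(1+\lambda)$, and $x^k:=-\lambda y^k/s$. Then $\delta u^k=-\lambda u^k$, and (2.1) gives

$$q^k=\lambda^2y^k,\qquad v^k=\bigl(\lambda+s^2(1+\lambda)/\lambda-a\bigr)x^k.$$

For small $\lambda$, both relations have the form $p^k=mz^k$ with $m>0$. With $h_k:=\frac m2(z^k)^2$, we get $\Sigma_{kl}=\frac m2(z^k-z^l)^2\ge0$.

For small $\lambda$, the numbers $y^1,\dots,y^{k_2}$ are positive. They strictly decrease, since $\Delta y^1=-\lambda y^1$ and $\Delta y^k=\alpha_{k-1}\Delta y^{k-1}-\lambda y^k$. So $\Sigma_{kl}>0$ in this coordinate for all the failing pairs of Step 2. The quantities $\Sigma_{kl}$ add over coordinates and scale quadratically. After multiplying the fifth coordinate by a large constant, (5.2) holds in full.

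*Step 4: interpolation.* For each of the two pairs, define

$$h(z):=\sup_{k\in\{*,1,2,\dots\}}\bigl(h_k+\langle p^k,z-z^k\rangle\bigr).$$

For large $k$, the $k$-th term is at most $\frac m2z_5^2+O(\rho^k)\|z\|-c'\rho^{2k}$, so $h$ is finite. By (5.2), $h$ is normalised, $h(z^k)=h_k$, and $p^k\in\partial h(z^k)$.

Take $g:=h+\frac a2\|\cdot\|^2$ from the first pair and $f:=h$ from the second. Then (2.1) holds, so $u^k$ is the sequence generated by the method. Finally, $\|x^k\|$ and $\|y^k\|$ are eventually at least positive multiples of $\rho^k$, and $D(y^k)\ge f(y^k)\ge c\rho^{2k}$. ∎

**Remark 5.3 (Quadratic problems).** Let $g$ and $f$ be convex quadratics in finite dimensions, with $g$ being $a$-strongly convex for an arbitrary $a>0$, and let $\|K\|\le s<1$. Suppose $w^{-k}(x,y)$ is a non-zero solution of (2.1) with $\alpha_k\equiv1$, and put $\lambda:=-(1-w)^2$. Taking inner products with $x$ and $y$ gives

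$$(a'-\lambda)(b'-\lambda)+\theta(1-\lambda^2)=0$$

for some $a'\ge a$, $b'\ge0$, and $\theta\in[0,s^2]$. Real roots are non-negative, and give $|w|\ge1$. Non-real roots satisfy $\operatorname{Re}\lambda\ge a/2$ and $|\operatorname{Im}\lambda|^2\le s^2/(1-s^2)$, while

$$|w|^2\ge1+|\lambda|-|\operatorname{Im}\lambda|/\sqrt{\operatorname{Re}\lambda}.$$

So there is no exponentially growing mode once $s^2/(1-s^2)\le a^3/8$. The spectral test thus accepts *every* $\tau$ if $\sigma$ is small enough.

## 6 Consequences

### 6.1 The threshold

Theorems 4.2 and 5.2 immediately give our main conclusion.

**Corollary 6.1.** *Fix $\tau,L>0$ and $\gamma\ge0$, and consider all problems (1.1) with $\|K\|\le L$ and $\gamma$-strongly convex $G$. There is a $\sigma\in(0,1/(\tau L^2)]$ for which (1.2) with the FISTA rule has bounded iterates on all of them if and only if $\tau\gamma>1$. In that case, $\sigma=\min\{1,\tau\gamma-1\}/(\tau L^2)$ gives the rates of Theorem 4.2.*

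The denoising experiments in [19] have $\gamma=1$, $\tau=9.9/\sqrt8\approx3.5$, and $\tau\sigma\|K\|^2\le0.99$. Theorem 4.2 therefore proves the convergence observed there. The other two test problems have $\gamma=0$. For that class no guarantee is possible, although Theorem 5.2 says nothing about those particular instances.

### 6.2 Douglas–Rachford splitting

Suppose $\varphi+F^*$ has a minimiser, where $\varphi$ is convex with an $L_\varphi$-Lipschitz gradient. Take $G=\varphi^*$, $K=-I$, and $\tau=1/\sigma$. By Moreau's identity, in the variable $z:=y+\sigma x$ the method (1.2) reads

$$p^{k+1}=\operatorname{prox}_{\sigma\varphi}(\bar z^k),\qquad y^{k+1}=\operatorname{prox}_{\sigma F^*}(2p^{k+1}-\bar z^k),\qquad z^{k+1}=\bar z^k+y^{k+1}-p^{k+1}.$$

This is inertial Douglas–Rachford splitting, and $D$ is its objective error. With the rule (1.3), Theorem 4.2 gives the rate $O(1/N^2)$ for $\sigma L_\varphi\le1/2$. After a change of sign in $x$, Theorem 5.2 gives divergent examples for $\sigma L_\varphi\ge100/101$, also for $\alpha_k=k/(k+3)$. In particular [1, Conjecture 4], which includes the unrelaxed method with $\sigma L_\varphi=1$, is false.

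### 6.3 Conclusion

Strong convexity can replace the corrector precisely when the primal step is longer than $1/\gamma$. The excess $\gamma-1/\tau$ then determines how large $\sigma\|K\|^2$ may be. We have not found the smallest $c$ for which $\gamma\ge\tau^{-1}+c\,\sigma\|K\|^2$ guarantees convergence under $\tau\sigma\|K\|^2\le1$. Our results place it between $1/100$ and $1$.
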